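\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=.9in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newenvironment{assumption}[1]{\par\medskip\noindent\textbf{Assumption (#1).}\itshape}{\par\medskip}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sign}{sign}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks

\begin{document}
\title{Identification of the diurnal correlation curve \\ from a single day in diffusion factor models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spot correlation is often modeled as the product of a diurnal curve and a stochastic component, and the curve is estimated by averaging over a growing number of days. We show that one day identifies an absolutely continuous curve, up to scale, if the stochastic component is a bounded analytic function of a hidden diffusion whose diffusion matrix is nondegenerate, analytic, and of at most quadratic growth. The dimension and coefficients of the diffusion are unknown. Neither stationarity nor periodicity is required. The result rests on the boundedness of correlation. It can fail for volatility, and we characterize when it does. For continuous, piecewise smooth curves, we construct a consistent estimator from the $n$ noise-free returns of one day. It yields consistent tests for diurnal variation on a given day and for a change in the curve between two days. In one-factor models with a smooth curve, under a monotonicity condition and further regularity, a second estimator has error of order $n^{-1/4+\varepsilon}$. The exponent $1/4$ cannot be improved.
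\end{abstract}

\section{Introduction}

The benefit of diversification and the size of a hedge depend on correlation, and the correlation between equity returns depends on the time of day. It tends to be low after the open and to rise toward the close (Hansen and Luo, 2023; Christensen, Hounyo, and Liu, 2026). Following the literature on intraday volatility (e.g., Andersen and Bollerslev, 1997), Christensen et al.\ (2026) describe this by the factorization
\begin{equation}\label{eq:intro}
\rho_t=k_t\,\rho_{sc,t},
\end{equation}
where $k$ is a periodic curve and $\rho_{sc}$ is a function of a latent multivariate Markov process.

Existing methods separate the two factors by averaging over $T\to\infty$ days, under stationarity and mixing. Andersen, Su, Todorov, and Zhang (2024) derive a functional central limit theorem at rate $\sqrt T$ for the volatility curve. Christensen et al.\ (2026) do so for correlation, and Guo, Jiang, and Liu (2026) treat the mean correlation curve without imposing \eqref{eq:intro}. However, there is evidence that intraday patterns change over time (Andersen, Thyrsgaard, and Todorov, 2019). Christensen et al.\ (2026) close by raising the problem of detecting such changes in correlation, and Andersen, Tan, Tan, Todorov, and Zhang (2026) compare the pattern across two prespecified periods. None of these methods delivers the curve of a particular day. Todorov and Zhang (2024) avoid the long span for volatility, but they need option prices.

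A long span appears to be unavoidable with returns alone. The curve enters $\log|\rho|$ only through its drift, and a drift cannot usually be learned on a bounded interval.

In this paper, we show that the long span is unnecessary in a large class of models. Let $\rho_{sc,t}=r(M_t)$, where $r$ is bounded and $M$ is a nondegenerate diffusion. We assume that $r$ and the diffusion matrix are analytic, and that the latter satisfies the usual growth condition. Both are unknown, as is the dimension of $M$, and the drift of $M$ is any adapted process with bounded paths. Our main result is that the correlation path of one day determines $k_t/k_0$, by a formula that is the same for all such models. The curve must be absolutely continuous, but it may be random and different every day.

The idea is that a drift in $M$ moves the correlation together with its relative volatility, the volatility of that volatility, and so on. The curve $k$ moves the correlation alone. We can therefore recover $k$ if these iterated volatilities span the shocks to the correlation. One would expect spanning to be an additional assumption. We prove that it is automatic. If it failed, there would be a path in the state space along which $\log|r|$ grows linearly forever, which is impossible for a correlation. Volatility has no such bound, and for volatility we show that spanning is necessary as well as sufficient.

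We then construct an estimator from the $n$ returns of one day. It allows rough volatility, leverage, and finitely many jumps, and it is consistent for continuous, piecewise smooth curves. In one-factor models with a smooth curve, under a monotonicity condition and more regular volatility and leverage, we attain an error of order $n^{-1/4+\varepsilon}$ and show that the exponent is optimal. There, one day gives a smaller order of error than the $T^{-1/2}$ of a long-span average whenever $T=O(n^c)$ with $c<1/2$.

Our assumptions neither contain nor are contained in those of the long-span papers. We drop stationarity, mixing, periodicity, and any factorization of volatility. In return, we rely on \eqref{eq:intro} and on the diffusion structure.

Several tools are borrowed. It is known in filtering that quadratic variation carries information about a hidden state (Crisan, Kouritzin, and Xiong, 2009). Rank conditions on iterated derivatives and brackets come from control theory (Hermann and Krener, 1977; Cort\'es, van der Schaft, and Crouch, 2005). Spot regression between It\^o processes is studied by Mykland and Zhang (2006). The rate $n^{-1/4}$ is familiar from inference on volatility of volatility (Hoffmann, 2002; Vetter, 2015). To our knowledge, the spanning theorem and the single-day recovery of the curve are new.

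Section \ref{sec:setup} presents the model, and Section \ref{sec:id} the identification results. Section \ref{sec:est} covers estimation and testing. Section \ref{sec:ext} treats volatility and nonanalytic coefficients. Section \ref{sec:con} concludes. The proofs are in the Appendix.

\section{Theoretical setup}\label{sec:setup}

We work on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),P)$, and $[0,1]$ is one trading day. The log-prices follow
\begin{align*}
\dd X_t&=a^X_t\,\dd t+\sigma^X_t\,\dd W^X_t+\dd J^X_t,\\
\dd Y_t&=a^Y_t\,\dd t+\sigma^Y_t\bigl(\rho_t\,\dd W^X_t+\sqrt{1-\rho_t^2}\,\dd W^Y_t\bigr)+\dd J^Y_t,
\end{align*}
where $W=(W^X,W^Y)^\top$ is a standard Brownian motion, the coefficients are progressively measurable, and $|\rho_t|<1$. We observe $\Delta^n_iX=X_{i/n}-X_{(i-1)/n}$ and $\Delta_i^nY$ for $i=1,\dots,n$, with $n$ even.

\begin{assumption}{J}
The drifts have bounded paths, and $J^X$ and $J^Y$ are step processes with finitely many jumps.
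\end{assumption}

\begin{assumption}{V}
The volatilities are positive and c\`adl\`ag. For some $H\in(0,1/2)$, each path of $\log\sigma^X$ and $\log\sigma^Y$ is the sum of an $H$-H\"older function and a step function with finitely many jumps.
\end{assumption}

The remaining assumptions concern the correlation.

\begin{assumption}{C1}
$\rho_t=k_t\,r(M_t)$, where $k$ is adapted and positive, and $f_t=\log(k_t/k_0)$ has absolutely continuous paths.
\end{assumption}

A constant can be moved between $k$ and $r$, so our target is $f$.

\begin{assumption}{C2}
$M$ takes values in a connected open set $E\subseteq\R^p$ and satisfies
\[
\dd M_t=b_t\,\dd t+\Sigma(M_t)^{1/2}\,\dd B_t,
\]
where $B$ is a standard Brownian motion and $b$ is progressively measurable with bounded paths. The functions $\Sigma$ and $r$ are $C^\infty$ on $E$, $\Sigma$ is positive definite, and $r\not\equiv0$.
\end{assumption}

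\begin{assumption}{C3}
$\Sigma$ and $r$ are real analytic.
\end{assumption}

\begin{assumption}{C4}
$r$ is bounded. Moreover, the metric $\Sigma^{-1}$ is complete: every $C^1$ curve $x:[0,u_*)\to E$ with $\int_0^{u_*}(\dot x^\top\Sigma(x)^{-1}\dot x)^{1/2}\dd u<\infty$ converges to a point of $E$.
\end{assumption}

Completeness holds if $E=\R^p$ and $\|\Sigma(x)\|\le C(1+|x|^2)$, which is the textbook linear growth condition on $\Sigma^{1/2}$. The dependence between $B$, $W$, and the volatilities is unrestricted. Some nondegeneracy of $\Sigma$ is indispensable, since otherwise time could be a coordinate of $M$ and absorb $k$. The stochastic correlation simulated by Christensen et al.\ (2026) satisfies (C2)--(C4), with $p=1$, $\Sigma$ constant, and $r=\tanh$.

\section{Identification of the diurnal curve}\label{sec:id}

In this section the path of $\rho$ is given, as it is with a continuous record of prices.

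\subsection{Normalized brackets}

For continuous It\^o processes, write $\{u,v\}_t=\dd\langle u,v\rangle_t/\dd t$. For functions on $E$, write $\Gamma(u,v)=\nabla u^\top\Sigma\nabla v$. We define sets of formal expressions, called \emph{brackets}, by
\[
\mathcal W_0=\{r\},\qquad \mathcal W_{m}=\mathcal W_{m-1}\cup\{\Gamma(u,v):u,v\in\mathcal W_{m-1}\}.
\]
Let $|w|$ be the number of times $r$ appears in $w$, so $|w|\le2^m$ on $\mathcal W_m$. Replacing $r$ by $\rho$ and $\Gamma$ by $\{\cdot,\cdot\}$ turns $w$ into an observable process $\rho^w$. Since $k$ is continuous and of finite variation, induction gives $\rho^w_t=k_t^{|w|}w(M_t)$. Hence, where $\rho_t\ne0$,
\begin{equation}\label{eq:norm}
\frac{\rho_t^w}{(\rho_t)^{|w|}}=A_w(M_t),\qquad A_w\equiv\frac{w}{r^{|w|}}.
\end{equation}
The \emph{normalized brackets} $A_w(M_t)$ are thus observable and free of $k$.

Set $h=\log|r|$ and $U=\log|\rho|$. Let $\mathcal A$ be the set of polynomials in the normalized brackets. By the product rule,
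\begin{equation}\label{eq:closed}
\Gamma(h,h),\ \Gamma(h,u),\ \Gamma(u,v)\in\mathcal A\qquad\text{for all }u,v\in\mathcal A.
\end{equation}
For a list $A=(A_1,\dots,A_q)^\top$ of normalized brackets, put $\Lambda_A=(\Gamma(A_i,A_j))_{i,j}$. On the open set $G_A=\{r\neq0,\ \det\Lambda_A>0\}$, define
\[
\beta_A=\Lambda_A^{-1}\Gamma(A,h),\qquad R_A=\Gamma(h,h)-\Gamma(A,h)^\top\beta_A.
\]
For the empty list, $G_A=\{r\ne0\}$ and $R_A=\Gamma(h,h)$. Then $\beta_A(M_t)$ and $R_A(M_t)$ are the slope and the residual variance in the spot regression of $\dd U$ on $\dd A(M)$. They are observable, and so is the event $M_t\in G_A$.

\begin{theorem}\label{th:formula}
Suppose (C1) and (C2) hold. Almost surely, for every list $A$ and every interval $[s,t]$ on which $M\in G_A$ and $R_A(M)=0$,
\begin{equation}\label{eq:formula}
f_t-f_s=U_t-U_s-\int_s^t\beta_A(M_u)^\top\circ\dd A(M_u),
\end{equation}
where $\circ$ denotes the Stratonovich integral.
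\end{theorem}

\subsection{The main result}

It remains to show that the residual variance vanishes. Call a list \emph{maximal} if it has the greatest length among those with $G_A\neq\emptyset$. Such a list exists, because the length cannot exceed $p$.

\begin{theorem}\label{th:main}
Suppose (C1) and (C2) hold, and let $A$ be a maximal list.
\begin{enumerate}
\item[(a)] Under (C4), $R_A=0$ everywhere on $G_A$.
\item[(b)] Under (C3), the open set $\{t\in[0,1]:M_t\in G_A\}$ has Lebesgue measure one almost surely.
\item[(c)] Under (C3) and (C4), $(f_t)_{t\in[0,1]}$ is almost surely a functional of $(\rho_t)_{t\in[0,1]}$. The functional does not depend on $p$, $E$, $b$, $\Sigma$, or $r$. Any other representation of $\rho$ satisfying (C1) and (C2) has the same $f$.
\end{enumerate}
\end{theorem}

The theorem does not say that $M$ can be recovered, and in general it cannot. The path also need not visit any state twice.

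As an example, take $\Sigma=\sigma^2$ and $r=\tanh$, with $\sigma$ unknown. With $z=r(M)$, the first nontrivial normalized bracket is $\alpha_t=\{U,U\}_t=\sigma^2(1-z_t^2)^2/z_t^2$. It\^o's formula gives $\kappa_t\equiv-\{U,\alpha\}_t/(2\alpha_t^2)=(1+z_t^2)/(1-z_t^2)$. Thus, where $\rho_t\neq0$,
\[
k_t=|\rho_t|\sqrt{(\kappa_t+1)/(\kappa_t-1)}.
\]

The results are local in time. If $k$ jumps at finitely many announcement times, they apply between those times. The jump itself is $k_t/k_{t-}=\rho_t/\rho_{t-}$, provided $\rho_{t-}\ne0$.

\section{Estimation and testing procedure}\label{sec:est}

\subsection{Estimator}

We begin with the signs
\[
S_i=\sign\bigl(\Delta^n_{2i-1}X\,\Delta^n_{2i-1}Y+\Delta^n_{2i}X\,\Delta^n_{2i}Y\bigr),\qquad i=1,\dots,n/2.
\]
For centered i.i.d.\ Gaussian returns, $S_i$ has mean $\rho$ whatever the volatilities. It is the unbiased estimator of Olkin and Pratt (1958) with two degrees of freedom.

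A \emph{cell of mesh} $\delta$ is an interval in the regular partition of $[0,1]$ into $1/\delta$ parts. On each cell of mesh $1/\lceil\sqrt n\rceil$, let $\hat\rho_t$ be the average of the $S_i$ whose returns lie in the cell.

Fix a known $H\le1/4$ for which (V) holds. Any lower bound on the H\"older exponent will do. Put
\[
e_m=n^{-H4^{-m}},\qquad N_m=\lceil e_{m-1}^{-1/2}\rceil,\qquad \delta_m=1/N_{m+1},\qquad K_m=\delta_m^{-1/20}.
\]
We estimate the brackets recursively, starting from $\hat\rho^{\,r}=\hat\rho$. Let $w=\Gamma(u,v)\in\mathcal W_m\setminus\mathcal W_{m-1}$. On each cell of mesh $1/N_m$, we let $\hat\rho^{\,w}$ be $N_m$ times the realized covariance of $\hat\rho^{\,u}$ and $\hat\rho^{\,v}$ over $N_m$ equal subintervals of the cell. Set $\hat U=\log|\hat\rho|$ and $\hat A^{(m)}=(\hat\rho^{\,w}/(\hat\rho)^{|w|})_{w\in\mathcal W_m}$.

Next, we fit $\hat U$ locally by a time trend and a quadratic in the normalized brackets. Let $I$ be a cell of mesh $\delta_m$ with left endpoint $t_0$. We call $\theta$ an \emph{$m$-fit} on $I$ if:
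\begin{enumerate}
\item[(i)] $|\theta|\le\log n$ and $\inf_I|\hat\rho|^{2^{m+2}}\ge1/K_m$;
\item[(ii)] some polynomial $\mathcal P$ of degree at most two, with coefficients bounded by $K_m$, satisfies
\begin{equation}\label{eq:fit}
\sup_{t\in I}\bigl|\hat U_t-\hat U_{t_0}-\theta(t-t_0)-\mathcal P(\hat A^{(m)}_t-\hat A^{(m)}_{t_0})\bigr|\le\delta_m^{5/4}.
\end{equation}
\end{enumerate}
Finding the smallest $m$-fit is a linear program. For each $t$, take the least $m\in\{1,\dots,n\}$ for which the cell of mesh $\delta_m$ containing $t$ has an $m$-fit, and let $\hat\theta_t$ be the smallest such fit. If there is none, set $\hat\theta_t=0$. Our estimator is
\[
\hat f_t=\int_0^t\hat\theta_u\,\dd u.
\]

\begin{theorem}\label{th:est}
Suppose (J), (V), and (C1)--(C4) hold, and that each path of $f$ is $C^2$ on each of finitely many closed intervals covering $[0,1]$. For every compact $\mathcal K\subset E$ there is a $\gamma>0$ such that, in restriction to the event that $M$ stays in $\mathcal K$,
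\[
\sup_{t\in[0,1]}|\hat f_t-f_t|=O_p(n^{-\gamma}).
\]
In particular, $\sup_t|\hat f_t-f_t|=o_p(1/\log n)$ without restriction.
\end{theorem}

The exponent $\gamma$ depends on the model and can be very small. The point of the theorem is that one estimator is consistent over the whole class.

\subsection{Test statistic}

Let $\Omega_{\mathcal H_0}=\{f\equiv0\}$ be the set of paths without diurnal variation, and put $\mathcal N=\log n\cdot\sup_t|\hat f_t|$. For two days with curves $f^{(1)}$ and $f^{(2)}$, put $\mathcal N'=\log n\cdot\sup_t|\hat f^{(1)}_t-\hat f^{(2)}_t|$. The next result follows at once from Theorem \ref{th:est}.

\begin{corollary}
Under the assumptions of Theorem \ref{th:est}, $\mathcal N\overset p\to0$ on $\Omega_{\mathcal H_0}$ and $\mathcal N\overset p\to\infty$ on its complement. If the assumptions hold on each of two days, then $\mathcal N'\overset p\to0$ on $\{f^{(1)}=f^{(2)}\}$ and $\mathcal N'\overset p\to\infty$ on its complement.
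\end{corollary}

If we reject when the statistic exceeds one, both error probabilities tend to zero. The factor model may differ between the two days.

\subsection{The optimal exponent in one-factor models}

Let $p=1$, so that $\Gamma(h,h)=\Sigma\,(r'/r)^2$.

\begin{assumption}{O}
Assumption (V) holds for every $H<1/2$, and $\{B,W\}$ is a constant vector. On an open interval $E_0\subseteq E$, the functions $r$, $r'$, and $\Gamma(h,h)'$ have no zeros.
\end{assumption}

Let $\Omega_0$ be the event that $M$ stays in $E_0$. In the example of Section \ref{sec:id}, we can take $\Omega_0$ to be the event that the correlation stays positive. If $\Sigma$ is constant and $r(x)=1/(1+e^{-x})$, we can take $\Omega_0=\Omega$.

Set $\nu=\lfloor\sqrt n\rfloor$, $\ell=2\nu/n$, $N=\lfloor1/(3\ell)\rfloor$, and $L=\log n$. Let $\bar\rho_j$ be the average of the $j$th block of $\nu$ consecutive signs. For $j=1,\dots,N$, put $t_j=(3j-2)\ell$, let $\bar U_j$ be $\log|\bar\rho_{3j-2}|$ clipped to $[-L,L]$, and define
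\[
Q_j=\frac{3}{2\ell\,\bar\rho_{3j-2}^{\,2}}\Bigl[(\bar\rho_{3j}-\bar\rho_{3j-1})^2-\frac2\nu\bigl(1-\bar\rho_{3j-2}^{\,2}\bigr)\Bigr],
\]
with $Q_j=0$ if $\bar\rho_{3j-2}=0$. This is a noisy measure of $\{U,U\}_{t_j}$, in the spirit of Vetter (2015).

Fix an integer $s\geq14$. Consider the pairs $(g,\varphi)\in C^s(\R)\times C^s[0,1]$ whose derivatives of orders $1,\dots,s$ are bounded by $L$, with $|g(0)|\le L$, $|g'|\ge1/L$, and $\varphi(0)=0$. Let $\eta=n^{-s/(4s+2)}$. Take a minimal $\eta$-net of this class in the supremum norms on $[-2L,2L]$ and $[0,1]$. Let $(\tilde g,\tilde f)$ minimize
\[
\sum_{j=1}^N\bigl(Q_j-g(\bar U_j-\varphi(t_j))\bigr)^2
\]
over the net.

\begin{theorem}\label{th:upper}
Suppose $p=1$, that (J), (C1), (C2), and (O) hold, and that $f$ has $C^s$ paths. In restriction to $\Omega_0$,
\[
\sup_{t\in[0,1]}|\tilde f_t-f_t|=O_p\bigl(n^{-(s-13)/(4s+2)}\bigr).
\]
For $C^\infty$ curves, the order $n^{-1/4+\varepsilon}$ is therefore attained for every $\varepsilon>0$ by taking $s$ large.
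\end{theorem}

\begin{theorem}\label{th:lower}
Let the prices have unit volatilities, no drift, and no jumps. Let $\dd M_t=b(M_t)\dd t+\dd B_t$ on $\R$, with $b$ bounded and $M$ independent of $W$. Let $r:\R\to(-1,1)$ be $C^\infty$ with $r'>0$. Denote by $P^n_\theta$ the law of the returns when $k_t=e^{-\theta t}$, $\theta\in[0,1]$. If $\theta_n=o(n^{-1/4})$, then $\|P^n_{\theta_n}-P^n_0\|_{\mathrm{TV}}\to0$.
\end{theorem}

Thus, no estimator converges faster than $n^{-1/4}$ uniformly in $\theta$, even if $b$ and $r$ are known. The proof of Theorem \ref{th:upper} uses $k$ only through bounds on the $C^s$ norm of $\log k$ and on $\sup|\rho|$, so its conclusion is uniform over this family. With logistic $r$ both theorems apply, and the exponent $1/4$ is optimal.

\section{Extensions}\label{sec:ext}

In this section, (C2) holds on every bounded time interval, and we add the following.

\begin{assumption}{C5}
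$b_t=b(M_t)$ for a locally bounded function $b$, and the law of $M_0$ charges every nonempty open subset of $E$.
\end{assumption}

\subsection{Diurnal volatility}

Section \ref{sec:id} uses the boundedness of correlation only through (C4). Without (C4), there is an exact dichotomy. We state it for a volatility process.

\begin{theorem}\label{th:dich}
Let $\sigma_t=k_tr(M_t)$, where $r>0$ and $\log k$ is deterministic and absolutely continuous. Suppose (C2), (C3), and (C5) hold, and let $A$ be a maximal list.
\begin{enumerate}
\item[(a)] If $R_A=0$ on $G_A$, the path of $\sigma$ on $[0,1]$ almost surely determines $k/k_0$ on $[0,1]$.
\item[(b)] Otherwise, let $T<\infty$ and $\varphi\in C^1[0,T]$ with $\varphi(0)=0$. For all small $|\theta|$, the laws of $(\sigma_t)_{t\le T}$ under $k\equiv1$ and $k=e^{\theta\varphi}$ are not mutually singular. Hence, no tests based on this path have both error probabilities tending to zero.
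\end{enumerate}
\end{theorem}

With one factor, case (b) occurs exactly when $\Sigma(r'/r)^2$ is a positive constant. The Heston model, with $E=(0,\infty)$, $\Sigma(x)=\xi^2x$, and $r(x)=\sqrt x$, falls under (a). Log-normal volatility falls under (b), so boundedness cannot be removed from Theorem \ref{th:main}. Completeness cannot be removed either, since $\Sigma(x)=\xi^2x$ with the bounded function $r(x)=e^{-\sqrt x}$ also falls under (b).

\subsection{Nonanalytic coefficients}

Without (C3), $\Sigma(r'/r)^2$ can be a positive constant on an interval in which $M$ spends the whole day. Nevertheless, a periodic curve is still recovered exactly in finite time.

\begin{theorem}\label{th:smooth}
Suppose (C1) holds on each day $[t-1,t)$ with the same deterministic curve, that (C2), (C4), and (C5) hold, and that $M$ is stationary and mixing. Almost surely, there is a day throughout which some list satisfies the observable conditions of Theorem \ref{th:formula}. On the first such day, \eqref{eq:formula} returns the whole curve up to scale.
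\end{theorem}

\section{Conclusion}\label{sec:con}

In the multiplicative model with a bounded analytic function of a nondegenerate, complete, analytic diffusion, the correlation path of one day determines that day's diurnal curve up to scale. For continuous, piecewise smooth curves, diurnal variation and day-to-day changes in it can be detected consistently from returns, without a long span.

The results are asymptotic and assume synchronous prices without microstructure noise. We have not derived a limit distribution or the optimal rate with several factors, and we have not studied finite samples. Because the rates are slow, long-span averages may well remain more accurate at the sampling frequencies now in use, provided the curve is stable.

\appendix
\section{Proofs}

\subsection{Identification}

\begin{proof}[Proof of Theorem \ref{th:formula}]
On $G_A$, put
\begin{equation}\label{eq:omega}
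\omega=\nabla h-\sum_i\beta_{A,i}\nabla A_i.\quad\text{Then}\quad \nabla A_i^\top\Sigma\omega=0,\qquad\nabla h^\top\Sigma\omega=\omega^\top\Sigma\omega=R_A.
\end{equation}
Exhaust $G_A$ by countably many compact sets. For each of them, replace $h$, $A$, and $\beta_A$ by compactly supported smooth functions that agree with them near that set. The Stratonovich chain rule then gives, on every closed interval on which $M\in G_A$,
\[
h(M_t)-h(M_s)-\int_s^t\beta_A(M)^\top\circ\dd A(M)=\int_s^t\omega(M)^\top\circ\dd M.
\]
If $R_A(M)=0$ on the interval, then $\omega(M)=0$ there, since $\Sigma$ is positive definite. The last integral is a limit of trapezoidal sums, so it vanishes. Finally, $U=\log k_0+f+h(M)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
(a) At each point of $G_A$, the gradient of every normalized bracket lies in the span of $\nabla A_1,\dots,\nabla A_q$, since otherwise the list could be extended. Hence,
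\begin{equation}\label{eq:span}
\nabla v\in\operatorname{span}\{\nabla A_1,\dots,\nabla A_q\}\quad\text{on }G_A,\qquad\text{for all }v\in\mathcal A.
\end{equation}
Suppose $R_A(x_0)=c>0$ for some $x_0\in G_A$. Let $x(u)$, $0\le u<u_*$, be the maximal solution in $G_A$ of $\dot x=\Sigma(x)\omega(x)$ with $x(0)=x_0$.

By \eqref{eq:omega} and \eqref{eq:span}, every $v\in\mathcal A$ is constant along this curve. By \eqref{eq:closed}, $\det\Lambda_A$ and $R_A$ are rational functions of elements of $\mathcal A$, so they are constant too. Then \eqref{eq:omega} gives
\[
h(x(u))=h(x_0)+cu,\qquad \dot x^\top\Sigma^{-1}\dot x=c.
\]
Since $r$ is bounded, $u_*<\infty$. The curve thus has finite length and converges to some $x_*\in E$. We have $|r(x_*)|\ge|r(x_0)|>0$. By continuity, $\det\Lambda_A(x_*)=\det\Lambda_A(x_0)>0$. So $x_*\in G_A$ and the solution extends beyond $u_*$, a contradiction.

(b) For a large integer $j$, the function $r^{j}\det\Lambda_A$ extends analytically to $E$. Put $D=r\cdot r^{j}\det\Lambda_A$. Then $D$ is analytic and $G_A=\{D\ne0\}$, so $D\not\equiv0$. Fix a compact $\mathcal K\subset E$. We use two standard estimates.

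First, $D$ vanishes to finite order at every point. The van der Corput sublevel estimate (Carbery, Christ, and Wright, 1999) therefore gives $\operatorname{Leb}\{x\in\mathcal K:|D(x)|\le d\}\le Cd^{\kappa'}$ for some $\kappa'>0$.

Second, let $\tau\le1$ be a stopping time before which $M$ stays in $\mathcal K$, and let the drift be bounded. Krylov's estimate (Krylov, 1980, Chapter 2) states that $\E\int_0^\tau u(M_t)\dd t\le C\|u\|_{L^{p+1}}$ for Borel $u\ge0$. It applies to any It\^o process with bounded coefficients and uniformly elliptic diffusion matrix. We can truncate $b$ at the cost of an event of arbitrarily small probability.

With $\kappa=\kappa'/(p+1)$, we conclude that, in restriction to the event that $M$ stays in $\mathcal K$,
\begin{equation}\label{eq:occ}
\operatorname{Leb}\{t\le1:|D(M_t)|\le d\}=O_p(d^\kappa)\qquad\text{as }d\downarrow0.
\end{equation}
Let $d\downarrow0$ and $\mathcal K\uparrow E$.

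(c) All quantities in \eqref{eq:formula} are computed from $\rho$ by taking limits along dyadic partitions. Enumerate the finite lists of brackets. By (a) and (b), almost every $t$ has a neighborhood on which some list satisfies the conditions of Theorem \ref{th:formula}. Take the first such list. Differentiating \eqref{eq:formula} gives $f'_t$ for almost every $t$, and integration gives $f$. Both the conditions and the formula involve only $\rho$. They therefore give the same derivative in any other representation satisfying (C1) and (C2).
\end{proof}

\subsection{Auxiliary estimates}

We write $u_n\prec v_n$, or $u_n=O_\prec(v_n)$, if $P(|u_n|>n^\iota v_n)\to0$ for every $\iota>0$. When there is a further index, the bound must hold simultaneously for all its values. ``With high probability'' means with probability tending to one. Constants in pathwise bounds may be random but do not depend on $n$. When taking moments, we truncate pathwise bounded coefficients, as above.

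Let $u,v$ be continuous It\^o processes with pathwise bounded coefficients. Split each cell $I$ of mesh $\delta$ into $N'$ equal parts, where $1/\delta$ and $N'$ grow at most polynomially in $n$. The Burkholder--Davis--Gundy inequality with high moments and a union bound give
\begin{equation}\label{eq:bdg}
\osc_Iu\prec\delta^{1/2},\qquad\sum_{l=1}^{N'}\Delta_lu\,\Delta_lv-\int_I\{u,v\}_t\,\dd t\prec\frac{\delta}{\sqrt{N'}}.
\end{equation}
Apply this to the coordinates of $M$ with $N'=\lceil n^\iota\rceil$. With high probability, $\sum_l(e^\top\Delta_lM)^2\ge c\delta$ for all cells and all unit vectors $e$. One summand is then at least $c\delta/N'$. As $\iota$ is arbitrary,
\begin{equation}\label{eq:rough}
\delta^{1/2}\prec\osc_I(e^\top M).
\end{equation}

\begin{lemma}\label{le:sign}
Suppose (J), (V), (C1), and (C2) hold, and that $f$ has Lipschitz paths. Put $\tau_i=2i/n$. There are signs $S_i^*$ with $\E(S^*_i\mid\mathcal F_{\tau_{i-1}})=\rho_{\tau_{i-1}}$. Each is a function of $\rho_{\tau_{i-1}}$ and the increments of $W$ on $[\tau_{i-1},\tau_i]$, and is even in the latter. Uniformly over intervals $I$,
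\[
\#\{i:\tau_i\in I,\ S_i\ne S_i^*\}\prec1+n^{1-H}|I|.
\]
\end{lemma}

\begin{proof}
Write $\rho=\rho_{\tau_{i-1}}$. For $l\in\{2i-1,2i\}$, let $\xi_l=\sqrt n\Delta^n_lW^X$ and $\xi_l'=\rho\xi_l+\sqrt{n(1-\rho^2)}\Delta^n_lW^Y$. Put $V_i=\sum_l\xi_l\xi'_l$ and $S_i^*=\sign V_i$.

By polarization, $V_i$ is conditionally distributed as $(1+\rho)E_1-(1-\rho)E_2$, where $E_1,E_2$ are independent standard exponentials. It is positive with probability $(1+\rho)/2$, and its density is at most $1/2$.

Discard the finitely many pairs that contain a jump in a price or a volatility. On the others,
\[
\sqrt n\Delta^n_lX/\sigma^X_{\tau_{i-1}}-\xi_l\prec n^{-H},\qquad\sqrt n\Delta^n_lY/\sigma^Y_{\tau_{i-1}}-\xi'_l\prec n^{-H}.
\]
Indeed, each difference is an $O(n^{-1/2})$ drift term plus $\sqrt n$ times a stochastic integral whose integrand is pathwise $O(n^{-H})$. With high probability, truncating the integrand at $n^{-H+\iota}$ changes nothing on these pairs. The exponential martingale inequality applies to the truncated integral.

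Hence, with high probability, $S_i\ne S_i^*$ on such a pair implies $|V_i|\le x\equiv n^{-H+\iota}$. This event has conditional probability at most $x$. By Chernoff's bound, its count among $j$ consecutive pairs exceeds $2xj+3\log n$ with probability at most $n^{-3}$. A union bound completes the proof.
\end{proof}

The next lemma says that time is not close to a quadratic function of $M$. Its proof adapts the roughness argument of Hairer and Pillai (2013) for Norris' lemma.

\begin{lemma}\label{le:time}
Suppose (C2) holds and $\delta\asymp n^{-c}$ with $c>0$. With high probability, for every cell $I$ of mesh $\delta$, every $\theta\in\R$, and every polynomial $\mathcal Q$ on $\R^p$ of degree at most two,
\[
|\theta|\le\delta^{-21/20}\sup_{t\in I}|\theta t-\mathcal Q(M_t)|.
\]
\end{lemma}

\begin{proof}
Take $\iota=1/200$ and $\epsilon=\delta/\lceil\delta^{-10\iota}\rceil$. By \eqref{eq:bdg} and \eqref{eq:rough}, with high probability every cell $I'$ of mesh $\delta$ or $\epsilon$ and every unit vector $e$ satisfy
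\[
|I'|^{1/2}\delta^\iota\le\osc_{I'}(e^\top M)\le|I'|^{1/2}\delta^{-\iota}.
\]
Let $\chi$ be the supremum in the lemma. Let $g_1$ be the maximum of $|\nabla\mathcal Q(M_t)|$ on the closure of $I$, attained at $t_*$. Let $g_2$ be the operator norm of the Hessian of $\mathcal Q$.

Taking $e$ to be a leading eigenvector of the Hessian gives $g_2\delta^{1/2+\iota}\le2g_1$. The identity $\mathcal Q(x)-\mathcal Q(y)=\frac12(\nabla\mathcal Q(x)+\nabla\mathcal Q(y))^\top(x-y)$ gives
\begin{equation}\label{eq:theta}
|\theta|\delta\le2\chi+g_1\delta^{1/2-\iota}.
\end{equation}
Now expand $\mathcal Q$ about $M_{t_*}$ on a subcell of mesh $\epsilon$ whose closure contains $t_*$. This yields
\[
g_1\epsilon^{1/2}\delta^\iota\le2\chi+|\theta|\epsilon+g_2\epsilon\delta^{-2\iota}\le4\chi+3g_1\epsilon\delta^{-1/2-3\iota}.
\]
The last term is at most $3g_1\epsilon^{1/2}\delta^{2\iota}$ and can be absorbed on the left. Thus, $g_1\le8\chi\epsilon^{-1/2}\delta^{-\iota}$. By \eqref{eq:theta}, $|\theta|\delta\le C\chi\delta^{-7\iota}$, and $7\iota<1/20$.
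\end{proof}

\subsection{Estimation}

\begin{proof}[Proof of Theorem \ref{th:est}]
Fix a maximal list $A$, and an $m_*\ge1$ such that its brackets lie in $\mathcal W_{m_*}$. We work on the event that $M$ stays in $\mathcal K$.

\emph{Step 1: The brackets.} We claim that $\sup_t|\hat\rho^{\,w}_t-\rho^w_t|\prec e_m$ for $w\in\mathcal W_m$. For $m=0$, Lemma \ref{le:sign}, Azuma's inequality, and \eqref{eq:bdg} give an error $O_\prec(n^{-H}+n^{-1/4})$.

Suppose the claim holds for $m-1$. The true increments over intervals of length $N_m^{-2}$ are $O_\prec(N_m^{-1})$. Replacing the estimated paths by the true ones therefore changes $\hat\rho^{\,w}$ by $O_\prec(N_me_{m-1}+N_m^2e_{m-1}^2)$. By \eqref{eq:bdg}, the remaining error is $O_\prec(N_m^{-1/2})$. The total is $O_\prec(e_{m-1}^{1/4})=O_\prec(e_m)$.

\emph{Step 2: Every fit is accurate.} Fix $m\le m_*$ and write $\delta=\delta_m$ and $K=K_m$, so $e_m\asymp\delta^2$. Let $I$ be a cell on which $f$ is $C^2$ and the lower bound on $\hat\rho$ in (i) holds. Let $\mathcal P$ have coefficients bounded by $K$. With $x_0=M_{t_0}$ and $A^{(m)}=(A_w)_{w\in\mathcal W_m}$, put
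\[
\psi=h-h(x_0)-\mathcal P\bigl(A^{(m)}-A^{(m)}(x_0)\bigr),
\]
and let $\mathcal Q$ be the second-order Taylor polynomial of $\psi$ at $x_0$.

With high probability, the ball of radius $\delta^{1/3}$ about $x_0$ contains $M(I)$, and $|r|\ge c\inf_I|\hat\rho|$ on it. The third derivatives of $\psi$ involve at most $2^{m+1}+3\le2^{m+2}$ inverse powers of $r$. They are thus bounded by $CK^2$ on the ball, and the Taylor remainder along $M(I)$ is $O_\prec(K^2\delta^{3/2})$. Likewise, Step 1 shows that replacing $\hat U$ and $\hat A^{(m)}$ by their targets costs $O_\prec(K^2\delta^2)$. Linearizing $f$ costs $O(\delta^2)$.

Since $K^2\delta^{3/2}=\delta^{7/5}$, with high probability the expression inside the absolute value in \eqref{eq:fit} equals
\begin{equation}\label{eq:exp}
(f'_{t_0}-\theta)(t-t_0)+\mathcal Q(M_t)+O(\delta^{4/3}),
\end{equation}
uniformly in $I$, $t$, $\theta$, and $\mathcal P$. By Lemma \ref{le:time}, every $m$-fit on $I$ satisfies $|\theta-f'_{t_0}|\le2\delta^{5/4-21/20}=2\delta^{1/5}$.

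\emph{Step 3: A fit exists on most cells.} Let $m=m_*$ and $\beta=\beta_A$. By Theorem \ref{th:main}(a), $\nabla h=\sum_i\beta_i\nabla A_i$ on $G_A$. Each $\beta_i$ is rational in elements of $\mathcal A$. So \eqref{eq:span} gives $\nabla\beta_i=\sum_j\pi_{ij}\nabla A_j$, where $(\pi_{ij})_j=\Lambda_A^{-1}\Gamma(A,\beta_i)$. Differentiation yields
\[
\nabla^2h=\sum_i\beta_i\nabla^2A_i+\sum_{i,j}\pi_{ij}\nabla A_i\nabla A_j^\top.
\]
As the $\nabla A_i$ are linearly independent, $\pi$ is symmetric. Take $\mathcal P(y)=\beta(x_0)^\top y+\frac12y^\top\pi(x_0)y$ in the coordinates belonging to $A$. Then $\mathcal Q=0$. By \eqref{eq:exp}, $\theta=f'_{t_0}$ is an $m_*$-fit, provided $f$ is $C^2$ on the cell and the bounds on $\hat\rho$ and $\mathcal P$ hold.

The entries of $\beta$ and $\pi$ are analytic functions divided by powers of $D$. On $\mathcal K$, they are therefore bounded by $C|D|^{-c_1}$ for some $c_1$, and $|r|\ge c|D|$. Choose $\lambda>0$ with $\lambda\max(c_1,2^{m_*+2})<1/20$, and set $d=\delta_{m_*}^\lambda$. With high probability, the required bounds hold on every cell with $|D(x_0)|\ge d$, and $|D(M_t)|\le2d$ throughout the other cells. By \eqref{eq:occ}, those other cells have total length $O_p(d^\kappa)$.

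\emph{Step 4: Conclusion.} Remove the latter cells. Also remove all cells of mesh $\delta_m$, $m\le m_*$, that contain a breakpoint of $f$. At each remaining $t$, the estimator selects some $m\le m_*$, so $|\hat\theta_t-f_t'|\le C\delta_{m_*}^{1/5}$. Elsewhere, $|\hat\theta_t-f'_t|\le\log n+C$. Thus,
\[
\int_0^1|\hat\theta_t-f'_t|\,\dd t=O_p\bigl(\delta_{m_*}^{1/5}+(\delta_{m_*}+d^\kappa)\log n\bigr).
\]
This proves the first claim. The second follows by letting $\mathcal K\uparrow E$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Pathwise statements refer to $\Omega_0$. Put $\zeta=U-f=\log k_0+h(M)$. By (O), $\{U,U\}_t=g_0(\zeta_t)$, where $g_0$ is smooth and has nonzero derivative on the range of $\zeta$. Extend $g_0$ to $\R$ with bounded derivatives and with $|g_0'|$ bounded away from zero. For large $n$, the pair $(g_0,f)$ belongs to the class from which the net is drawn.

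\emph{Step 1: A regression model.} Let $\varsigma=k\,r'(M)\Sigma(M)^{1/2}$ be the diffusion coefficient of $\rho$. Number the pairs in blocks $3j-1$ and $3j$ by $i=1,\dots,2\nu$, and let $\Delta_iB$ be the increment of $B$ over pair $i$. Put $\phi_i=\min(i,2\nu-i)/\nu$ and
\[
Z_j=\sum_{i=1}^{2\nu}\Bigl[\varsigma_{t_j}\phi_i\Delta_iB\pm\frac{S_i^*-\rho_{\tau_{i-1}}}{\nu}\Bigr],
\]
with a minus sign in the first block and a plus sign in the second.

The difference between the two block averages of $\rho_{\tau_{i-1}}$ is $\sum_i\phi_i\Delta_i\rho$. Dropping its drift and freezing $\varsigma$ at $t_j$ costs $O_\prec(\ell)$. Since Lemma \ref{le:sign} holds for every $H<1/2$, we obtain
\[
\bar\rho_{3j}-\bar\rho_{3j-1}=Z_j+O_\prec(n^{-1/2}),\qquad Z_j\prec n^{-1/4},\qquad\bar\rho_{3j-2}-\rho_{t_j}\prec n^{-1/4}.
\]
The increments of $(B,W)$ are jointly symmetric and independent of the past, and $S_i^*$ is even. Hence, $\E(S_i^*\Delta_iB\mid\mathcal F_{\tau_{i-1}})=0$. The predictable quadratic variation of the sum $Z_j$ is therefore
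\[
C_j=\varsigma_{t_j}^2\frac2n\sum_i\phi_i^2+\frac1{\nu^2}\sum_i(1-\rho_{\tau_{i-1}}^2)=\frac23\ell\varsigma_{t_j}^2+\frac2\nu(1-\rho_{t_j}^2)+O_\prec(n^{-3/4}).
\]
Set $\varepsilon_j=3(Z_j^2-C_j)/(2\ell\bar\rho_{3j-2}^{\,2})$ if $|\varsigma_{t_j}|\le L$ and $|\bar\rho_{3j-2}|\ge1/L$, and $\varepsilon_j=0$ otherwise. Then
\begin{equation}\label{eq:reg}
Q_j=g_0(\zeta_{t_j})+\varepsilon_j+O_\prec(n^{-1/4}),\qquad\bar U_j=U_{t_j}+O_\prec(n^{-1/4}).
\end{equation}
The variable $\varepsilon_j$ is $\mathcal F_{t_{j+1}}$-measurable and has mean zero given $\mathcal F_{t_j}$. Conditionally, the first part of $Z_j$ is Gaussian and the second is sub-Gaussian by Azuma's inequality. So $\varepsilon_j$ is sub-exponential: with nonrandom constants, $\E(e^{x\varepsilon_j}\mid\mathcal F_{t_j})\le e^{CL^8x^2}$ for $|x|\le cL^{-4}$.

\emph{Step 2: The fitted values.} The logarithm of the size of the net is at most $L^C\eta^{-1/s}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). For two elements of the net, let $u_j$ be the difference of their values $g(\bar U_j-\varphi(t_j))$. It is $\mathcal F_{t_j}$-measurable and bounded by $6L^2$. For large $n$, $\exp\{L^{-9}\sum_j(4\varepsilon_ju_j-u_j^2)\}$ thus has mean at most one. By a union bound over pairs of elements,
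\[
\max\sum_j(4\varepsilon_ju_j-u_j^2)\prec\eta^{-1/s}\asymp N\eta^2.
\]
Apply this to $(\tilde g,\tilde f)$ and the element nearest to $(g_0,f)$. The least squares property and \eqref{eq:reg} give $\sum u_j^2\le2\sum\varepsilon_ju_j+O_\prec(\eta)\sum|u_j|$. It follows that $N^{-1}\sum u_j^2\prec\eta^2$.

Now put $\varphi=f-\tilde f$ and $\psi(y)=\tilde g^{-1}(g_0(y))-y$. Their derivatives of orders $1,\dots,s$ are $O_\prec(1)$, and $|\varphi-\psi(\zeta)|\le L|\tilde g(U-\tilde f)-g_0(\zeta)|$. Passing from the grid to $[0,1]$ costs $O_\prec(n^{-1/4})$. Hence, in the norm of $L^2[0,1]$,
\begin{equation}\label{eq:l2}
\|\varphi-\psi(\zeta)\|_2\prec\eta.
\end{equation}

\emph{Step 3: Interpolation.} Let $\varpi=\eta^{1/s}$, and let $z$ be either the path $\zeta$ or the identity on $[0,1]$. If $u^{(l)}\prec1$ on the range of $z$, where $l\le s$, we claim that on this range
\begin{equation}\label{eq:interp}
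\sup|u^{(i)}|\prec\varpi^{-i}\bigl(\varpi^{-2}\|u(z)\|_2+\varpi^l\bigr),\qquad i<l.
\end{equation}
Indeed, $z$ is $1/3$-H\"older. For large $n$, it spends time at least $\varpi^4$ in each subinterval of its range of length $\varpi$. Each such subinterval therefore contains a point where $|u|\le\varpi^{-2}\|u(z)\|_2$. Within distance $2l\varpi$ of any $y$ in the range, choose $l$ such points that are at least $\varpi$ apart. Lagrange interpolation at these points, applied to the Taylor polynomial of $u$ at $y$ of degree $l-1$, gives \eqref{eq:interp}.

Let $x=\sup|\psi'|$ over the range of $\zeta$, and $c_0=\psi(\zeta_0)$. By \eqref{eq:l2}, both $\|\psi(\zeta)-c_0\|_2$ and $\|\varphi-c_0\|_2$ are $O_\prec(x+\eta)$. So \eqref{eq:interp} yields
\begin{equation}\label{eq:three}
\sup|\varphi'|\prec\frac{x+\eta}{\varpi^3},\qquad\sup|\psi''|\prec\frac{x+\eta}{\varpi^4},\qquad x\prec\frac{\|\psi'(\zeta)\|_2}{\varpi^2}+\frac\eta\varpi.
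\end{equation}

\emph{Step 4: Separation.} Take cells $I$ of mesh $\delta\asymp\varpi^{14}$. By \eqref{eq:rough}, $\osc_I\zeta\ge\delta^{1/2}n^{-\iota}$ with high probability. By \eqref{eq:bdg}, $\zeta$ moves by less than a quarter of this amount over times $\delta n^{-4\iota}$. Its standard deviation over $I$, under normalized Lebesgue measure, is therefore at least $c\delta^{1/2}n^{-3\iota}$. On $I$,
\[
\psi(\zeta_t)-\varphi(t)=\text{constant}+\psi'(\zeta_{t_0})\zeta_t+O_\prec\bigl(\delta\varpi^{-4}(x+\eta)\bigr),
\]
and $\psi'(\zeta_t)-\psi'(\zeta_{t_0})\prec\delta^{1/2}\varpi^{-4}(x+\eta)$. Take standard deviations over $I$, square, and sum over the cells. With \eqref{eq:l2}, we get
\[
\|\psi'(\zeta)\|_2\prec\delta^{-1/2}\eta+\delta^{1/2}\varpi^{-4}(x+\eta).
\]
By \eqref{eq:three}, $x\prec\varpi^{-9}\eta+\varpi x$, and so $x\prec\varpi^{-9}\eta$. Since $\varphi(0)=0$,
\[
\sup|\varphi|\le\sup|\varphi'|\prec\varpi^{-12}\eta=n^{-(s-12)/(4s+2)}.\qedhere
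\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Write $\theta=\theta_n$. Let $\mathsf K(\rho)$ be the law of the returns given the correlation path. Take expectations under the measure that makes $M$ a Brownian motion with the same initial law. Then $P^n_\theta=\E[\mathcal D(M)\mathsf K(e^{-\theta\cdot}r(M))]$, where $\mathcal D$ is the Girsanov density. By approximation in $L^1$, it suffices to prove the claim with $\mathcal D$ bounded and Lipschitz in the supremum norm.

Fix $c>0$ and a smooth, compactly supported $\chi$ equal to one on $[-c,c]$. For small $\theta$, put
\[
\psi(t,x)=\chi(x)\bigl[r^{-1}(e^{-\theta t}r(x))-x\bigr].
\]
This function and its first derivatives are $O(\theta)$, and $\psi(0,\cdot)=0$. Let $\Psi_t=\psi(t,M_t)$. Let $\Pi$ denote linear interpolation on the grid $u_j=j\delta$, where $\delta=1/\lceil\sqrt n\rceil$. Define $M'=M+\Psi$ and $M''=M+\Pi\Psi$.

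First, we compare $M''$ with $M$. The bridges $M''-\Pi M''=M-\Pi M$ are independent of the grid values. The relative entropy of the law of $M''$ with respect to that of $M$ is thus the relative entropy of the grid values. By a change of variables, it equals
\[
\sum_j\E\Bigl[\frac{2\Delta_jM\Delta_j\Psi+(\Delta_j\Psi)^2}{2\delta}-\log\bigl(1+\psi_x(u_j,M_{u_j})\bigr)\Bigr].
\]
Gaussian integration by parts gives $\E[\Delta_jM\Delta_j\Psi]=\delta\,\E\psi_x(u_j,M_{u_j})$. The first-order terms cancel, and $\E(\Delta_j\Psi)^2\le C\theta^2\delta$. The sum is therefore $O(\theta^2/\delta)=O(\theta^2\sqrt n)$.

Second, we compare the returns generated by $M'$ and $M''$. On $\{\sup|M|\le c\}$, we have $r(M'_t)=e^{-\theta t}r(M_t)$, and both correlation paths are bounded away from $\pm1$. The returns are conditionally independent and Gaussian. So the relative entropy between $\mathsf K(r(M'))$ and $\mathsf K(r(M''))$ is at most $Cn\int_0^1(\Psi-\Pi\Psi)^2\dd t$. Its mean is $O(n\theta^2\delta)=O(\theta^2\sqrt n)$.

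Finally, $\mathcal D(M)-\mathcal D(M'')=O(\theta)$. Pinsker's inequality and the triangle inequality bound the total variation distance by $C_c\theta n^{1/4}+2\|\mathcal D\|_\infty P(\sup|M|>c)$. Let $n\to\infty$ and then $c\to\infty$.
\end{proof}

\subsection{Extensions}

We use the support theorem for nondegenerate diffusions (Stroock and Varadhan, 1972). Under (C2) and (C5), it implies that $M$ has positive probability of staying throughout $[0,T]$ in any given open ball with closure in $E$.

\begin{proof}[Proof of Theorem \ref{th:dich}]
Part (a) follows as in Theorem \ref{th:main}(c), with the hypothesis in place of Theorem \ref{th:main}(a).

For (b), take $x_0\in G_A$ with $R_A(x_0)>0$, and put $F=(h,A^\top)^\top$. The matrix $(\Gamma(F_i,F_j))$ has entries in $\mathcal A$, and its determinant at $x_0$ is $R_A\det\Lambda_A>0$. The map $A$ is a submersion near $x_0$. By \eqref{eq:span}, the matrix therefore equals $\Xi(A)$ on a small ball $O$ about $x_0$. We can take $\Xi$ to be smooth and uniformly positive definite on $\R^q$, and constant outside a compact set.

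Condition on $M_0\in O$, and let $\tau$ be the exit time from $O$. Let $\mathsf Q$ be the law on $C([0,T],\R^{1+q})$ of the driftless diffusion started at $F(M_0)$, whose diffusion matrix is $\Xi$ evaluated at its last $q$ coordinates. Up to $\tau$, $F(M)$ has this diffusion matrix and a bounded drift. Continue it without drift after $\tau$. By Girsanov's theorem, the nonzero measure
\[
\mu=P(F(M)\in\cdot\,,\ \tau>T)
\]
is absolutely continuous with respect to $\mathsf Q$.

Let a subscript $\theta$ denote the image of a measure when $\theta\varphi$ is added to the first coordinate. The diffusion matrix does not depend on that coordinate. Hence, $\mathsf Q_\theta$ differs from $\mathsf Q$ only by the drift $\theta\varphi'$, and Girsanov's theorem gives $\|\mathsf Q_\theta-\mathsf Q\|_{\mathrm{TV}}\to0$ as $\theta\to0$. Approximating $\dd\mu/\dd\mathsf Q$ in $L^1(\mathsf Q)$ by bounded continuous functions shows that $\|\mu_\theta-\mu\|_{\mathrm{TV}}\to0$ as well.

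The first marginals of $\mu$ and $\mu_\theta$ are thus not mutually singular for small $|\theta|$. They are dominated by the laws of $\log\sigma$ under $k\equiv1$ and $k=e^{\theta\varphi}$, respectively. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:smooth}]
Let $A$ be maximal. By Theorem \ref{th:main}(a), $R_A=0$ on the nonempty open set $G_A$. With positive probability, $M$ spends a whole day in a ball contained in $G_A$. The sequence of daily paths is stationary and ergodic, so this happens on some day almost surely. Now apply Theorem \ref{th:formula}.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andersen, T. G., and T. Bollerslev, 1997, Intraday periodicity and volatility persistence in financial markets, \emph{Journal of Empirical Finance} 4, 115--158.

Andersen, T. G., T. Su, V. Todorov, and Z. Zhang, 2024, Intraday periodic volatility curves, \emph{Journal of the American Statistical Association} 119, 1181--1191.

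Andersen, T. G., Y. Tan, Z. Tan, V. Todorov, and Z. Zhang, 2026, Paper on intraday correlation patterns, as cited in Christensen et al.\ (2026) and described in Guo et al.\ (2026).

Andersen, T. G., M. Thyrsgaard, and V. Todorov, 2019, Time-varying periodicity in intraday volatility, \emph{Journal of the American Statistical Association} 114, 1695--1707.

Carbery, A., M. Christ, and J. Wright, 1999, Multidimensional van der Corput and sublevel set estimates, \emph{Journal of the American Mathematical Society} 12, 981--1015.

Christensen, K., U. Hounyo, and Z. Liu, 2026, A nonparametric test for diurnal variation in spot correlation processes, \emph{Quantitative Economics} 17, 1143--1202.

Cort\'es, J., A. van der Schaft, and P. E. Crouch, 2005, Characterization of gradient control systems, \emph{SIAM Journal on Control and Optimization} 44, 1192--1214.

Crisan, D., M. Kouritzin, and J. Xiong, 2009, Nonlinear filtering with signal dependent observation noise, \emph{Electronic Journal of Probability} 14, 1863--1883.

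Guo, A., Y. Jiang, and Z. Liu, 2026, Functional inference for the mean curve of intraday spot correlation, arXiv:2610.31208.

Hairer, M., and N. S. Pillai, 2013, Regularity of laws and ergodicity of hypoelliptic SDEs driven by rough paths, \emph{Annals of Probability} 41, 2544--2598.

Hansen, P. R., and Y. Luo, 2023, Robust estimation of realized correlation: New insights about intraday fluctuations in market betas, arXiv:2310.19992.

Hermann, R., and A. J. Krener, 1977, Nonlinear controllability and observability, \emph{IEEE Transactions on Automatic Control} 22, 728--740.

Hoffmann, M., 2002, Rate of convergence for parametric estimation in a stochastic volatility model, \emph{Stochastic Processes and their Applications} 97, 147--170.

Krylov, N. V., 1980, \emph{Controlled Diffusion Processes}, Springer.

Mykland, P. A., and L. Zhang, 2006, ANOVA for diffusions and It\^o processes, \emph{Annals of Statistics} 34, 1931--1963.

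Olkin, I., and J. W. Pratt, 1958, Unbiased estimation of certain correlation coefficients, \emph{Annals of Mathematical Statistics} 29, 201--211.

Stroock, D. W., and S. R. S. Varadhan, 1972, On the support of diffusion processes with applications to the strong maximum principle, \emph{Proceedings of the Sixth Berkeley Symposium} 3, 333--359.

Todorov, V., and Y. Zhang, 2024, Intraday volatility patterns from short-dated options, Working paper, Northwestern University.

van der Vaart, A. W., and J. A. Wellner, 1996, \emph{Weak Convergence and Empirical Processes}, Springer.

Vetter, M., 2015, Estimation of integrated volatility of volatility with applications to goodness-of-fit testing, \emph{Bernoulli} 21, 2393--2418.

\endgroup
\end{document}
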